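# A Phase Transition in the Convergence Rate of the Knowledge Gradient for Continuous Parameters with Exact Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When observations are exact, the knowledge gradient for continuous parameters (KGCP) of Scott, Frazier, and Powell differs from expected improvement only in the range of one index. We determine what this difference does to the rate of convergence. The objective is drawn from a known Matérn prior of smoothness $\nu>2$ on a cube of dimension $p\ge2$, the criterion is maximized exactly, and the rates hold almost surely on the event that the maximizer is interior. If $\nu\le p$, the best of $N$ observations falls short of the maximum by $N^{-\theta+o(1)}$, where $\theta=2(p-\nu)/(p(\nu-2))$. This rate improves with the dimension and deteriorates with the smoothness. If $\nu>p$, the shortfall lies between two negative powers of $\log N$. In that case the opportunity cost of maximizing the posterior mean is at most $(\log N)^{-(\nu-1)/(\nu-2)+o(1)}$, and every rule based on the same data has a cost at least of this order infinitely often. In the same setting, expected improvement converges faster than any power of $N$.

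**Key words.** Knowledge Gradient, Expected Improvement, Bayesian Global Optimization, Matérn Covariance, Convergence Rates

**AMS subject classifications.** 62L05, 60G15, 90C26

## 1. Introduction

Suppose that an expensive function of several continuous parameters is to be maximized, and that it can be evaluated without error. A Bayesian method places a Gaussian process prior on the function and evaluates next where some criterion is largest. The best known criterion is expected improvement (EI) [7]. Scott, Frazier, and Powell [9] introduced another, the knowledge gradient for continuous parameters (KGCP), designed for noisy observations. For exact observations, they note that it becomes EI if one maximum in its definition is taken over $i=0,\dots,n-1$ instead of $i=0,\dots,n$, and they describe the two policies as similar [9, Section 4.1].

We ask whether this one index affects the rate of convergence. The extra index makes the KGCP blind to the sign of a predicted improvement. A point confidently predicted to beat the best observed value, which we call the *record*, scores as badly as a point confidently predicted to fall short of it. The policy is therefore drawn to the contour on which the prediction ties the record, and there the record rises only through prediction errors.

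A heuristic suggests the consequences. If the contour has radius $r$, the record is about $r^2$ below the maximum. Under a Matérn prior of smoothness $\nu$ in dimension $p$, the $l$th prediction error in a ball of radius $r$ is about $r^\nu l^{-\nu/p}$ at best. For $2<\nu<p$, these errors add up to $r^2$ after $r^{-p(\nu-2)/(p-\nu)}$ steps. For $\nu>p$ they never do. The policy must then wait until the scores on the contour drop below the score at its center, which is roughly $\exp(-r^{4-2\nu})$. Much of our work goes into proving that the policy falls into this situation again and again, and cannot avoid it through a succession of lucky steps.

Our results assume exact observations, a correctly specified and fixed prior with $\nu>2$, dimension $p\ge2$, exact maximization of the criterion, and an interior maximizer. Under these conditions we prove the following. (1) For $\nu>p$, the KGCP policy almost surely converges only logarithmically, and we find the exact limit superior exponents for the record and for the opportunity cost. (2) For $\nu\le p$, we find the exact polynomial exponent, which vanishes at $\nu=p$. (3) These exponents cannot be improved by choosing the final decision differently, so the loss is caused by where the policy samples.

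Section 2 discusses earlier work, and Section 3 sets out the model and the policy. Section 4 studies the criterion near the maximizer. The rates are proved in Section 5 and compared with EI in Section 6. Four probabilistic lemmas are proved in the Appendix.

## 2. Literature Review

The knowledge gradient for correlated beliefs was developed for finitely many alternatives in [4]. The KGCP is the approximation proposed in [9] for continuous domains. That paper shows, for a squared exponential covariance with positive noise and under further assumptions on the posterior, that the posterior variance tends to zero. It gives no rate.

The closest work to ours is [5]. It shows that the noise-free KGCP is the minimum of EI and an "expected decrement," which is equivalent to (3.5) below. It also observes that the criterion has a kink on the contour described above and passes over regions where improvement is nearly certain. Its experiments, with a fitted Matérn 5/2 model and budgets of at most 250, find this helpful on multimodal problems. We determine the long-run effect of the same behavior.

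Almost sure consistency under the prior is proved in [1] for EI and for the exact knowledge gradient, with the KGCP explicitly set aside. Rates for the knowledge gradient are known for finitely many independent alternatives [8], while [10] describes the finite-sample analysis for Gaussian process models as open. We know of no earlier rate for the KGCP. For EI, [2] proves polynomial rates when the objective lies in the reproducing kernel Hilbert space. Failures of EI are exhibited in [2] and [12], but they rely on estimated parameters or specially constructed objectives. The slow convergence found here occurs for typical draws from the policy's own prior. It is not intrinsic to the problem, since a branch and bound method converges nearly exponentially on sufficiently smooth sample paths [3].

Posterior standard deviations along arbitrary sequences of points are bounded in [6] and [11]. In particular, [6] shows that their sum is bounded when $\nu>p$, and deduces bounded cumulative regret for an upper confidence bound policy. Lemma 4.1 is a local version of these bounds. For the KGCP, the same summability is what stops the record from rising.

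## 3. The Model

We maximize a random function $\mu$ over $\mathcal X=[0,1]^p$ using sampling decisions $x_0,x_1,\dots$. The first $n$ decisions and their values generate $\mathcal F_n$, and $x_n$ is $\mathcal F_n$-measurable. Given $\mathcal F_n$, the process $\mu$ is Gaussian with the usual kriging mean $\mu_n$ and standard deviation $s_n$ (see [1, Section 2.3]). We write $\sigma_n=s_n(x_n)$.

The record is $y_n=\max_{i<n}\mu(x_i)$, attained at a decision $b_n$. We measure performance by the gap and the opportunity cost,
$$g_n=\max\mu-y_n,\qquad OC_n=\max\mu-\mu(\hat x_n),$$
where $\hat x_n$ maximizes $\mu_n$, as in [9]. We also put $r_n=\sqrt{g_n}$.

**Assumption 3.1.** *The dimension is $p\ge2$. The process $\mu$ is centered, stationary, and Gaussian, with spectral density between two positive multiples of $(1+|\xi|^2)^{-\nu-p/2}$ for some $\nu>2$. The policy uses this prior.*

**Assumption 3.2.** *Observations are exact. After a fixed, finite, nonempty design of distinct points, each $x_n$ maximizes the KGCP over $\mathcal X$. Ties are broken by any measurable rule.*

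Assumption 3.1 covers Matérn covariances with $\nu>2$ and arbitrary length scales. We normalize the prior variance to one. Positive constants $c,C$ may change from line to line. They, and the meaning of "large $n$," may depend on the sample path. Throughout, $\alpha<\beta$ are nonintegers in $(2,\nu)$, a dyadic number is an integer power of 2, and
$$\Lambda(t)=\log(e+1/t).$$
The function $t\sqrt{\Lambda(t)}$ is increasing.

### 3.1. Covariance Structure

The reproducing kernel Hilbert space $\mathcal H$ of $\mu$ is the Sobolev space $H^{\nu+p/2}(\mathbb R^p)$, so its unit ball is bounded in the Hölder space $C^\beta$. Let $\mathcal E_n$ consist of the functions in this ball that vanish at $x_0,\dots,x_{n-1}$. Then
$$s_n(x)=\max_{e\in\mathcal E_n}|e(x)|,\qquad G_n(x):=\max_{e\in\mathcal E_n}|\nabla e(x)|,\tag{3.1}$$
where $G_n(x)$ is the largest posterior standard deviation of a directional derivative at $x$. In particular, the $s_n$ have a common deterministic Lipschitz constant.

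If $\chi$ is smooth and supported in the unit ball, the functions $d^\nu\chi((\cdot-x)/d)$, $0<d\le\sqrt p$, are bounded in $\mathcal H$. Hence
$$\min_{i<n}|x-x_i|\ge d\quad\Longrightarrow\quad s_n(x)\ge cd^\nu,\quad G_n(x)\ge cd^{\nu-1}.\tag{3.2}$$

By the theorems of Kolmogorov and Fernique, $\|\mu\|_{C^\beta(\mathcal X)}$ is finite with Gaussian tails. Since $\|\mu_n\|_{C^\beta}\le\mathbb E[\|\mu\|_{C^\beta}\mid\mathcal F_n]$, the $\mu_n$ are almost surely bounded in $C^\beta(\mathcal X)$.

For a function $u$ with $\|u\|_{C^\alpha}\le C$, and for $a\ge1$, Taylor's theorem and the equivalence of norms on polynomials give
$$\sup_{B(x,r)}|u|\le ar^\alpha\quad\Longrightarrow\quad|D^ju(x)|\le Car^{\alpha-j},\quad j=1,2.\tag{3.3}$$

**Lemma 3.3.** *Almost surely $\mu$ has a unique maximizer $x^*$ and no degenerate critical point in $\mathcal X$. The event $\mathcal I$ that $x^*$ is interior has positive probability.*

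*Proof:* For every $C^2$ path and almost every $v\in\mathbb R^p$, the function $\mu(x)+v\cdot x$ has both properties. The first follows from the almost everywhere differentiability of its maximum, which is convex in $v$. The second is Sard's theorem for $\nabla\mu$. By Fubini's theorem some fixed $v$ works almost surely, and by the Cameron–Martin theorem the shifted law on $\mathcal X$ is equivalent to the original. Finally, the law has full support in $C(\mathcal X)$, so $\mathbb P(\mathcal I)>0$. □

### 3.2. The KGCP Policy

The criterion of [9] is
$$K_n(x)=\mathbb E\Big[\max_{i\le n}\mu_{n+1}(x_i)\,\Big|\,\mathcal F_n,\,x_n=x\Big]-\max_{i\le n}\mu_n(x_i)\Big|_{x_n=x}.\tag{3.4}$$
Let $\psi(z)=\mathbb E(Z-z)^+$ for a standard normal $Z$. With exact observations, (3.4) becomes
$$K_n(x)=s_n(x)\,\psi\!\left(\frac{|\mu_n(x)-y_n|}{s_n(x)}\right),\tag{3.5}$$
with $K_n=0$ at sampled points. Expected improvement is $K_n+(\mu_n-y_n)^+$. Neither policy repeats a decision.

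The function $\psi$ is decreasing and log-concave, and $c\exp(-z^2)\le\psi(z)\le\exp(-z^2/2)$ for $z\ge0$. Put $\eta_n=\max K_n$. Then
$$|\mu_n(x)-y_n|\le s_n(x)\quad\Longrightarrow\quad s_n(x)\le C\eta_n.\tag{3.6}$$
At the point chosen by the KGCP policy,
$$\eta_n\le\sigma_n,\qquad|\mu_n(x_n)-y_n|\le\sigma_n\sqrt{2\Lambda(\eta_n)}.\tag{3.7}$$

## 4. The KGCP Near the Maximizer

### 4.1. Estimates for Arbitrary Policies

The next three lemmas hold for every policy that does not repeat a decision. Their bounds do not grow with $n$. This matters because the KGCP can spend exponentially many steps at one spatial scale.

**Lemma 4.1.** *For each $\alpha\in(2,\nu)$ there is a deterministic $C$ such that, for every ball $B$ of radius $\rho$ and every $\sigma>0$,*
$$\#\{n:x_n\in B,\ \sigma_n\ge\sigma\}\le C(1+\rho^p\sigma^{-p/\alpha}).$$
*In particular, the $l$th largest of all the $\sigma_n$ is at most $Cl^{-\alpha/p}$.*

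*Proof:* See Appendix 8.1.

**Lemma 4.2.** *Almost surely, $|\mu(x)-\mu_n(x)|\le Cs_n(x)\sqrt{\Lambda(s_n(x))}$ for all $n$ and all $x\in\mathcal X$.*

*Proof:* See Appendix 8.2.

**Lemma 4.3.** *Let $d_n=\min_{i<n}|x_n-x_i|$. Almost surely, for large $n$,*

(a) $|\mu(x_n)-y_n|\ge\sigma_n^{p+1}$;

(b) $|\nabla\mu(x_n)|\ge\min(G_n(x_n),d_n)\,\Lambda(d_n)^{-p-2}$.

*Proof:* See Appendix 8.3.

### 4.2. The Size of a Step

We return to the KGCP policy. Lemma 4.2 and (3.7) give
$$y_{n+1}-y_n\le|\mu(x_n)-y_n|\le C\sigma_n\sqrt{\Lambda(\eta_n)}.\tag{4.1}$$
By Lemma 4.1, $\eta_n\to0$. Since $\mu_n-y_n$ is bounded, (3.5) forces $\max s_n\to0$. The decisions are therefore dense by (3.2), and $g_n\to0$. Lemma 4.2 and the $C^\beta$ bound show that $\mu_n\to\mu$ in $C^2(\mathcal X)$.

From here on, pathwise statements hold almost surely on $\mathcal I$. There is a closed ball $U\subset\mathcal X$ centered at $x^*$ on which the Hessians of $\mu$, and of $\mu_n$ for large $n$, have eigenvalues in $[-C,-c]$. For large $n$ we have $\mu_n<y_n$ outside the interior of $U$. Moreover,
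$$\max\mu-\mu(x)\asymp|x-x^*|^2\ \text{ on }\mathcal X,\qquad|\nabla\mu(x)|\asymp|x-x^*|\ \text{ on }U.\tag{4.2}$$
Almost surely no $\nabla\mu(x_n)$ vanishes, because $G_n(x_n)>0$. Thus $g_n>0$ for every $n$, and an index with a small gap is necessarily large.

Fix $C_0$ so that
$$B_n:=B(x^*,C_0r_n)\supset\{x\in\mathcal X:\mu(x)\ge y_n\}.$$
Every later decision that raises the record lies in $B_n$. On the other hand, $B(x^*,cr_n)$ contains none of the first $n$ decisions.

Suppose that $g_{n+1}\le g_n/2$. Then $\mu$ drops by at least $g_n/2$ between $x_n$ and the boundary of $\{\mu>y_n\}$. This set contains no earlier decision, and $|\nabla\mu|\le Cr_n$ on it. Hence $cr_n\le d_n\le|x_n-b_n|\le Cr_n$. Lemma 4.3(b) and (4.2) now give
$$r_{n+1}\ge c\min(G_n(x_n),r_n)\,\Lambda(r_n)^{-p-2}.\tag{4.3}$$
By (3.2) it follows that
$$r_{n+1}\ge r_n^{\nu-1+o(1)}.\tag{4.4}$$
This last bound is trivial when the gap is not halved, so it holds at every step.

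### 4.3. The Contour of the Record

Call $z$ a *tie* at time $n$ if $\mu_n(z)=y_n$. By (3.6) and Lemma 4.2, every tie satisfies
$$s_n(z)\le C\eta_n,\qquad|\mu(z)-y_n|\le C\eta_n\sqrt{\Lambda(\eta_n)}.\tag{4.5}$$
When $\eta_n$ is small, the ties surround the maximizer.

**Proposition 4.4.** *If $n$ is large and $\eta_n\le g_n/\Lambda(r_n)^2$, then every ray from $x^*$ contains a tie.*

*Proof:* Write $g=g_n$, $r=r_n$, and $\Lambda=\Lambda(r)$. Since $\mu_n<y_n$ on $\partial U$, it suffices to show that $\mu_n(x^*)>y_n$.

Parametrize the chord of $U$ through $b_n$ and $x^*$ by arc length, with $b_n$ at $0$ and $x^*$ at $t^*\asymp r$. Let $F$ and $\varphi$ be the restrictions of $\mu-y_n$ and $\mu_n-y_n$. Both are strictly concave and vanish at $0$. The function $\varphi$ is negative at the ends of the chord, so it has a second zero $t_0$, counted with multiplicity. If $t_0>t^*$, we are done.

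Suppose that $t_0\le t^*$. Concavity gives $|F(t)|\ge|t|g/t^*$ for $t\le t^*$. Since $t_0$ is a tie, (4.5) yields $|t_0|\le Cr\Lambda^{-3/2}$. Take $t=ar\Lambda^{-1/2}$ with a small constant $a$. For large $n$,
$$|\varphi(t)|\le C|t||t-t_0|\le Ca^2g/\Lambda,\qquad F(t)\ge cag\Lambda^{-1/2}.$$
Lemma 4.2 then forces $s_n\ge cag/\Lambda$ at this point, with $c$ independent of $a$. For small $a$ this exceeds $|\varphi(t)|$, and (3.6) gives $\eta_n\ge cg/\Lambda$. This contradicts the hypothesis. □

Only decisions with values close to the record can be close to a tie. Define
$$M_n(w)=\#\{i<n:\mu(x_i)\ge y_n-w\}.$$

**Corollary 4.5.** *There is $c_0\in(0,1)$ such that, for large $n$ and all $w>0$,*
$$M_n(w)\le c_0(g_n/w)^{p-1}\quad\Longrightarrow\quad\eta_n\ge c(w/r_n)^\nu.$$
*In particular, $\eta_n\ge c(r_n/n)^\nu$.*

*Proof:* Since $M_n(w)\ge1$, the hypothesis implies $w\le g_n$. Let $h=aw/r_n$ with a small constant $a$. We may assume $\eta_n\le h^\nu$. Then Proposition 4.4 applies, and by (4.5) each tie $z$ has $|\mu(z)-y_n|\le h^2\le w/2$. Thus $|z-x^*|\asymp r_n$.

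For small $a$, (4.2) shows that any earlier decision within $h$ of a tie is counted by $M_n(w)$. The directions of the ties within $h$ of one decision have spherical measure at most $C(h/r_n)^{p-1}\le C(w/g_n)^{p-1}$. If $c_0$ is small, some tie is therefore at distance at least $h$ from all earlier decisions. Now apply (3.2) and (4.5). For the last claim take $w=c_0g_n/n$. □

## 5. Convergence

Call a time $n$ *settled* if $s_n\le r_n^\alpha$ throughout $B_n$. At such a time the uncertainty inside the contour is much smaller than the gap, as the heuristic of Section 1 supposed. We first prove that settled times recur, and then estimate how long the policy takes to leave one. Let
$$T(n)=\min\{m>n:g_m\le g_n/2\}.$$

### 5.1. Settled Times

By Lemma 4.1 with exponent $\beta$, there is an integer $J$ such that
$$\#\{i:x_i\in B_n,\ \sigma_i\ge r_n^\beta\}\le J\quad\text{for every }n.\tag{5.1}$$
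Put $k=\lceil\beta\rceil$ and $\gamma=1/(4k(J+2))$. Call step $i$ a *leap* if $y_{i+1}-y_i>\gamma g_i$. There are two ways in which a time becomes settled. The first is for the contour to sweep gradually through an annulus.

**Proposition 5.1.** *If $n$ is large and $[n,T(n))$ contains no leap, then $T(n)$ is settled and $r_{T(n)}\ge r_n/2$.*

*Proof:* Write $r=r_n$ and $g=g_n$. The second claim holds because $\gamma<1/2$. Consider the levels
$$I_j=y_n+\frac g{4k}[2j-2,\,2j-1],\qquad j=1,\dots,k.$$
The record crosses each $I_j$ by time $T(n)$, in increments of at most $\gamma g$. More than $J$ steps that raise the record therefore start in $I_j$. By (5.1), one of them has $\eta_i\le\sigma_i<r^\beta$.

Fix a ray from $x^*$ and apply Proposition 4.4 and (4.5) at these $k$ times. We obtain points $z_1,\dots,z_k$ on the ray with $s_{T(n)}(z_j)\le Cr^\beta$ and with $\mu(z_j)$ within $o(g)$ of $I_j$. By (4.2), they lie within $Cr$ of $x^*$ and are at least $cr$ apart.

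For $e\in\mathcal E_{T(n)}$, the Taylor polynomial of degree $k-1$ along the ray is thus $O(r^\beta)$ at $k$ separated nodes. Lagrange interpolation gives $|e|\le Cr^\beta$ on the part of the ray in $B_n$. The ray was arbitrary, and $Cr^\beta\le(r/2)^\alpha$ for large $n$. □

The second way is for the policy to exhaust one contour. Knowing a function on a contour does not by itself determine it accurately inside. However, the decisions miss the contour by small random amounts, and these misses reveal the normal derivatives.

**Proposition 5.2.** *There is a constant $A$ such that every large $n$ with $\eta_n\le g_n^A$ is settled.*

*Proof:* Write $\eta=\eta_n$, $y=y_n$, and $r=r_n$. The set $\Gamma=\{x\in\mathcal X:\mu(x)=y\}$ is a connected $C^2$ hypersurface surrounding $x^*$, on which $|\nabla\mu|\asymp r$. By Lemma 4.2 and the lower bound on $\psi$, there is $q\ge1$ such that, for large $i$,
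$$|\mu(x)-y_i|\le s_i(x)\quad\Longrightarrow\quad\eta_i\ge s_i(x)^q.\tag{5.2}$$
In particular, $s_n\le\eta^{1/q}$ on $\Gamma$. Put $Q=q(\nu+1)(p+1)+1$.

*Step 1: Decisions near $\Gamma$ but off it.* We claim that if $x\in\Gamma$ and $\eta^{1/Q}\le h\le r^2$, then $B(x,h)$ contains a decision $x_i$, $i<n$, with $\mu(x_i)\le y-h^Q$.

Let $i_0<n$ be the first index with $\mu(x_{i_0})>y-h^Q$. Choose $x'\in\Gamma$, equal to $x$ or at distance $h/2$ from it, so that $B'=B(x',h/8)$ does not contain $x_{i_0}$. As long as $B'$ contains no decision, the posterior standard deviation at $x'$ is at least $h^{\nu+1}$, by (3.2). Since $h^{\nu+1}>\eta^{1/q}$, the first decision $x_i$ in $B'$ has $i<n$.

If $i<i_0$, the claim holds. If $i>i_0$, then $y-h^Q<y_i\le y$. Hence $g_i\le2g_n$, so $i$ is large, and (5.2) applies at $x'$. It gives $\sigma_i\ge\eta_i\ge h^{q(\nu+1)}$, and Lemma 4.3(a) yields $|\mu(x_i)-y_i|>h^Q$. Because $\mu(x_i)\le y<y_i+h^Q$, we must have $\mu(x_i)<y_i-h^Q\le y-h^Q$.

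*Step 2: Derivatives on $\Gamma$.* Let $\vartheta=\beta-\lfloor\beta\rfloor$, $a_0=1/q$, and $a_j=a_{j-1}\vartheta/(4jQ)$. Choose $A$ so large that $\eta^{a_{k-1}}\le r^{\beta}$. We show by induction that
$$|D^je|\le\eta^{a_j}\ \text{ on }\Gamma\qquad(e\in\mathcal E_n,\ 0\le j<k).$$
The case $j=0$ is known. Suppose that all derivatives of order less than $j$ are bounded on $\Gamma$ by $\tau=\eta^{a_{j-1}}$. Put $h=\tau^{1/(2jQ)}$. Our choice of $A$ ensures that $\eta^{1/Q}\le h\le r^2$ and $\tau\le r^4$.

Let $v$ be a unit tangent vector at $x\in\Gamma$, and let $t=\sqrt\tau$. There is a point of $\Gamma$ within $Ct^2/r$ of $x+tv$. Comparing $D^{j-1}e$ at this point and at $x$ gives
$$|D^je(x)[v,\cdot\,]|\le C(\tau/t+t/r+t^\vartheta)\le Ch^\vartheta.\tag{5.3}$$

For the purely normal derivative, take the decision $z\in B(x,h)$ supplied by Step 1. Write $z=x'+tu$, where $x'$ is a nearest point of $\Gamma$ and $u$ is a unit normal there. Now $ch^Q\le t\le h$, because $\mu$ is Lipschitz. Expanding $e(z)=0$ about $x'$ gives
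$$|D^je(x')[u,\dots,u]|\le C(\tau/t^j+t^\vartheta)\le Ch^\vartheta.$$
Together with (5.3) at $x'$, this bounds all of $D^je(x')$. Since $|x-x'|\le2h$, Hölder continuity gives $|D^je(x)|\le Ch^\vartheta\le\eta^{a_j}$ for large $n$.

Finally, Taylor expansion about a point of $\Gamma$ gives $|e|\le Cr^\beta\le r^\alpha$ on $B_n$. □

The policy might still avoid settled times by leaping at every scale, much as Newton's method does. The next proposition excludes this.

**Proposition 5.3.** *For every $\delta>0$ and all sufficiently small $R$, there is a settled time $m$ with $R^{\nu-1+\delta}\le r_m\le R$.*

*Proof:* Let $D=p(p+1)/2$ and $L=\nu^{D+1}$. Start from a large time $n$, and put $\rho=r_n$ and $\epsilon=1/\Lambda(\rho)$. Let $m\ge n$ be the first time that is settled or has $r_m<\rho^L$.

For $n\le i<m$, Proposition 5.2 gives $\eta_i>g_i^A$, so $\Lambda(\eta_i)\le C/\epsilon$. By (4.1), every leap in $[n,m)$ therefore satisfies
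$$\sigma_i\ge\epsilon g_i.\tag{5.4}$$
By Proposition 5.1 and the definition of $m$, any stretch of steps in $[n,m)$ without a leap reduces $r$ by at most a factor of 2. Call a leap *long* if $r_{i+1}<\epsilon^{p+D+4}r_i$, and *short* otherwise.

*At most $J$ successive leaps are short.* Suppose that $J+1$ successive leaps are short, the first at time $i$. They all lie in $B_i$. By (5.4), their standard deviations are at least $\epsilon^Cg_i$, which exceeds $r_i^\beta$ for small $\rho$. This contradicts (5.1).

*At most $D$ leaps are long.* At a long leap, (4.3) gives $G_i(x_i)\le C\epsilon^{D+2}r_i$. Define
$$\ell_i(e)=\frac{D^2e(x^*)[b_i-x_i,\,b_i-x_i]}{2g_i},$$
so that $|\ell_i(e)|\le C|D^2e(x^*)|$. For $e\in\mathcal E_i$, expanding $e(b_i)=0$ about $x_i$ gives
$$|e(x_i)/g_i+\ell_i(e)|\le C\epsilon^{D+2}+Cr_i^{\min(\beta-2,1)}\le C\epsilon^{D+2}.$$
Choose $e_i\in\mathcal E_i$ with $e_i(x_i)=\sigma_i$. Then $|\ell_i(e_i)|\ge\epsilon/2$ by (5.4). For a later long leap $j$ we have $e_j(x_i)=0$, so $|\ell_i(e_j)|\le C\epsilon^{D+2}$.

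If there were $D+1$ long leaps, the matrix $(\ell_i(e_j))$, whose entries are bounded, would have a determinant of modulus at least
$$(\epsilon/2)^{D+1}-C\epsilon^{D+2}>0.$$
But its rank is at most $D$, because each $\ell_i$ depends only on the Hessian at $x^*$.

The number of leaps in $[n,m)$ is thus bounded. A long leap has $r_{i+1}\ge r_i^\nu$ by (4.4). Hence $r_m\ge(\epsilon^C\rho)^{\nu^D}\ge\rho^L$, and $m$ is settled. If in addition
$$|D^2e(x^*)|\le\epsilon^2\quad\text{for all }e\in\mathcal E_n,\tag{5.5}$$
then no long leap is possible, and $r_m\ge\epsilon^C\rho$.

We use this argument twice. First start at the earliest time with $r_n\le R^{1/(2\nu L)}$. By (4.4), we obtain a settled time $m'$ with $R^{1/2}\le r_{m'}\le R^{1/(2\nu L)}$. By (3.3), $|D^2e(x^*)|\le R^c$ for all $e\in\mathcal E_{m'}$.

Next start at the earliest $n$ with $r_n\le R$. Then $n>m'$, and $r_n\ge R^{\nu-1+o(1)}$ by (4.4). Condition (5.5) holds for small $R$, and the resulting settled time has $R^{\nu-1+o(1)}\le r_m\le R$. □

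### 5.2. Waiting Times and Opportunity Cost

**Proposition 5.4.** *Let $m$ be large and settled. If $\alpha>p$, then $\log T(m)\ge cg_m^{-(\alpha-2)}$. If $\alpha<p$, then $T(m)\ge r_m^{-p(\alpha-2)/(p-\alpha)+o(1)}$.*

*Proof:* Write $r=r_m$ and $T=T(m)$. The steps in $[m,T)$ that raise the record lie in $B_m$ and have $\sigma_i\le r^\alpha$. By Lemma 4.1, the $l$th largest of these $\sigma_i$ is at most $Cr^\alpha l^{-\alpha/p}$. By Corollary 4.5, $\Lambda(\eta_i)\le C\log(T/r)$. Summing (4.1) over these steps gives
$$\frac{r^2}2\le Cr^\alpha\sqrt{\log(T/r)}\,\sum_{l=1}^Tl^{-\alpha/p}.$$
The sum is bounded if $\alpha>p$, and is at most $CT^{1-\alpha/p}$ if $\alpha<p$. □

**Proposition 5.5.** (a) *If $m$ is large and settled, then $OC_N\le Cg_m^{\alpha-1}\Lambda(r_m)$ for all $N\ge m$.*

(b) *Let $\tilde x_N\in\mathcal X$ be $\mathcal F_N$-measurable, and let $0<t<1$. Outside an event of probability at most $t$, and if $N$ is large,*
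$$\max\mu-\mu(\tilde x_N)\ge ct^2g_N^{\nu-1}.$$
*Neither $c$ nor the threshold for $N$ depends on $t$ or on $\tilde x_N$.*

*Proof:* (a) Lemma 4.2 bounds $|\mu_N-\mu|$ on $B_m$ by $Cr_m^\alpha\sqrt{\Lambda(r_m)}$. By the uniform concavity of $\mu_N$ on $U$ and (3.3),
$$|\hat x_N-x^*|\le C|\nabla(\mu_N-\mu)(x^*)|\le Cr_m^{\alpha-1}\sqrt{\Lambda(r_m)}.$$
Now use (4.2).

(b) The event $|\nabla\mu(\tilde x_N)|<tG_N(\tilde x_N)$ has conditional probability at most $t$ given $\mathcal F_N$. Work outside it. If $|\tilde x_N-x^*|\le cr_N$ with $c$ small, then (3.2) gives $G_N(\tilde x_N)\ge cr_N^{\nu-1}$, and (4.2) gives the claim. Otherwise the loss is at least $cg_N$. □

### 5.3. Smoothness Above the Dimension

**Theorem 5.6.** *Under Assumptions 3.1 and 3.2, let $\nu>p$. Almost surely on $\mathcal I$,*
$$(\log N)^{-\frac{\nu-1}{\nu-2}-o(1)}\le g_N\le C(\log N)^{-\frac1{\nu-2}}$$
*for all large $N$, and*
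$$\limsup_{N\to\infty}\frac{\log g_N}{\log\log N}=-\frac1{\nu-2},\qquad\limsup_{N\to\infty}\frac{\log OC_N}{\log\log N}=-\frac{\nu-1}{\nu-2}.$$

*Proof:* Take $\alpha\in(p,\nu)$. At the end we let $\alpha\uparrow\nu$ and $\delta\downarrow0$ along sequences.

*Lower bounds.* Apply Proposition 5.3 with $R^2=c(\log N)^{-1/(\alpha-2)}$. If $c$ is small, Proposition 5.4 gives $T(m)>N$. Therefore $g_N\ge g_m/2\ge R^{2(\nu-1+\delta)}/2$, which is the lower bound for all large $N$.

Next let $N_j=\lceil\exp(2^j)\rceil$. For each large settled $m$, take the largest $N_j$ below the bound $\exp(cg_m^{-(\alpha-2)})$ of Proposition 5.4. Then
$$g_{N_j}\ge g_m/2\ge c(\log N_j)^{-1/(\alpha-2)}.$$
This happens for infinitely many $j$. Proposition 5.5(b) with $t=j^{-2}$ and the Borel–Cantelli lemma give $OC_{N_j}\ge cj^{-4}g_{N_j}^{\nu-1}$ for all large $j$. Since $j=O(\log\log N_j)$, both limits superior are at least as large as claimed.

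*Upper bounds.* By Lemma 4.1, some $i\in[N/2,N]$ has $\eta_i\le\sigma_i\le C/N$. By (3.2), $s_i(x^*)\ge cr_i^\nu$. Lemma 4.2 then gives
$$\frac{|\mu_i(x^*)-y_i|}{s_i(x^*)}\le\frac{g_i}{s_i(x^*)}+C\sqrt{\Lambda(r_i)}\le Cr_i^{2-\nu}.$$
Hence $C/N\ge K_i(x^*)\ge\exp(-Cg_i^{-(\nu-2)})$, and so $g_N\le g_i\le C(\log N)^{-1/(\nu-2)}$.

The lower bound already proved shows that $\eta_i\le C/N\le g_i^A$ for large $N$. Thus $i$ is settled by Proposition 5.2, and Proposition 5.5(a) gives $OC_N\le(\log N)^{-(\alpha-1)/(\nu-2)+o(1)}$. □

### 5.4. Smoothness at Most the Dimension

For $\nu<p$ we must show that the policy keeps moving. Corollary 4.5 reduces this to showing that few decisions have values near the record. The next lemma says that such decisions cannot accumulate without pushing the record up.

**Lemma 5.7.** *Almost surely, the following holds for all small dyadic $\eta$, all dyadic $w\in[\eta,1]$, and all times $a\le n$ after the initial design:*
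$$\#\{i\in[a,n):\eta_i\ge\eta,\ |\mu(x_i)-y_i|\le w\}\le\frac{y_n-y_a+w}{\eta}\exp\big(C\sqrt{\Lambda(\eta)}\big).$$

*Proof:* See Appendix 8.4.

**Proposition 5.8.** *If $\nu<p$, then $\eta_n\ge r_n^{\nu\kappa+o(1)}$, where $\kappa=(p-2)/(p-\nu)$.*

*Proof:* Let $w_n$ be the largest dyadic $w$ with $M_n(w)\le c_0(g_n/w)^{p-1}$. Then $0<w_n\le g_n\to0$. By Corollary 4.5, it suffices to show that $w_n\ge r_n^{1+\kappa+o(1)}$.

Fix a large $n_1$. First consider a large $n$ at which $w_n=\min_{n_1\le i\le n}w_i$. Write $w=w_n$, $r=r_n$, and $h=w/r\le r$. Let $a-1$ be the first index counted by $M_n(2w)$. Then $y_a\ge y_n-2w$ and $g_a\le3g_n$, so $a\ge n_1$ once $n$ is large. For $a\le i<n$, Corollary 4.5 gives $\eta_i\ge c(w_i/r_i)^\nu\ge ch^\nu$.

Every other index counted by $M_n(2w)$ lies in $[a,n)$ and satisfies $|\mu(x_i)-y_i|\le2w$. Note also that $h^\nu\le h^2\le w$. The maximality of $w$ and Lemma 5.7 now give
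$$c(r/h)^{p-1}\le M_n(2w)\le1+wh^{-\nu-o(1)}\le rh^{1-\nu-o(1)}.$$
Thus $h^{p-\nu-o(1)}\ge cr^{p-2}$, which means that $w\ge r^{1+\kappa+o(1)}$.

For general $n$, let $n'\in[n_1,n]$ minimize $w_i$. Then $n'\to\infty$ as $n\to\infty$, and $w_n\ge w_{n'}\ge r_{n'}^{1+\kappa+o(1)}\ge r_n^{1+\kappa+o(1)}$. □

**Theorem 5.9.** *Under Assumptions 3.1 and 3.2, let $\nu\le p$ and*
$$\theta=\frac{2(p-\nu)}{p(\nu-2)}.$$
*Almost surely on $\mathcal I$,*
$$\lim_{N\to\infty}\frac{\log g_N}{\log N}=-\theta,\qquad\limsup_{N\to\infty}\frac{\log OC_N}{\log N}=-(\nu-1)\theta.$$

*Proof:* Suppose first that $\nu<p$, and fix $\delta>0$.

*Upper bound on the gap.* Group the large times $i<N$ by the dyadic values $r$ and $\sigma$ with $r\le r_i<2r$ and $\sigma\le\sigma_i<2\sigma$. Proposition 5.8 gives $\sigma\ge r^{\nu\kappa+\delta}$, so there are $O(\Lambda(r_N)^2)$ groups. By (4.1) and (4.2), the decisions in one group lie within $C(r+\sqrt\sigma\,\Lambda(r))$ of $x^*$. Since $\alpha>2$, Lemma 4.1 bounds their number by $C(\Lambda(r)^p+r^p\sigma^{-p/\alpha})$. As $\kappa>1$, summing gives
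$$N\le C\Lambda(r_N)^{p+2}\,r_N^{\,p-p(\nu\kappa+\delta)/\alpha}.$$
Let $\alpha\uparrow\nu$ and $\delta\downarrow0$. Because $p(\kappa-1)=2/\theta$, we obtain $g_N\le N^{-\theta+o(1)}$.

*Lower bound on the gap.* Let $m$ be large and settled; such times exist by Proposition 5.3. By (4.1) and Proposition 5.8, each step in $[m,T(m))$ raises the record by at most $Cr_m^\alpha\sqrt{\Lambda(r_m)}$. None of them is a leap, so Proposition 5.1 shows that $T(m)$ is settled and $r_{T(m)}\ge r_m/2$. Iterating, we find that
$$\text{for every small }R\text{ there is a settled }m\text{ with }R/2\le r_m\le R.\tag{5.6}$$
Take $R=N^{-(p-\alpha)/(p(\alpha-2))-\delta}$. Proposition 5.4 gives $T(m)>N$, so $g_N\ge R^2/8$. Letting $\alpha\uparrow\nu$ and $\delta\downarrow0$ yields $g_N\ge N^{-\theta-o(1)}$.

*Opportunity cost.* Use (5.6) with $R=4r_N$, so that $m<N$. Proposition 5.5(a), for $\alpha$ arbitrarily close to $\nu$, gives $OC_N\le g_N^{\nu-1-o(1)}$. The matching lower bound along $N=2^j$ follows from Proposition 5.5(b) with $t=j^{-2}$ and the Borel–Cantelli lemma.

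Now suppose that $\nu=p$. Given $a>0$, choose $\alpha<p$ with $p(\alpha-2)/(p-\alpha)>a$. Proposition 5.3 supplies a settled $m$ with $N^{-\nu/a}\le r_m\le N^{-1/a}$, and Proposition 5.4 gives $T(m)>N$. Hence $g_N\ge N^{-2\nu/a}/2$ for large $N$. Since $a$ is arbitrary and $g_N$ is bounded, $g_N=N^{-o(1)}$. The claim for $OC_N$, which is also bounded, follows from Proposition 5.5(b) as before. □

**Corollary 5.10.** *Under Assumptions 3.1 and 3.2, replace $\hat x_N$ by any $\mathcal F_N$-measurable decision $\tilde x_N$. Almost surely on $\mathcal I$, the limits superior for the opportunity cost are at least those in Theorems 5.6 and 5.9. If $\nu>p$, then also, as $N\to\infty$,*
$$\mathbb E[\max\mu-\mu(\tilde x_N)]\ge(\log N)^{-(\nu-1)^2/(\nu-2)-o(1)}.$$

*Proof:* The lower bounds on the opportunity cost used only Proposition 5.5(b), which holds for any rule. For the last claim, fix $\delta>0$ and apply that proposition with $t=\mathbb P(\mathcal I)/2$. By Theorem 5.6, the loss exceeds $(\log N)^{-(\nu-1)^2/(\nu-2)-\delta}$ with probability at least $\mathbb P(\mathcal I)/2-o(1)$. □

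## 6. Comparison to Expected Improvement

Table 6.1 specializes the theorems to the Matérn 5/2 covariance used in [5].

| Dimension $p$ | Gap $g_N$ | Opportunity cost $OC_N$ |
|---|---|---|
| 2 | $(\log N)^{-2}$ | $(\log N)^{-3}$ |
| 3 | $N^{-2/3}$ | $N^{-1}$ |
| 6 | $N^{-7/3}$ | $N^{-7/2}$ |
| 10 | $N^{-3}$ | $N^{-9/2}$ |

**Table 6.1.** *Rates of the KGCP policy on $\mathcal I$ for $\nu=5/2$, in the sense of limit superior exponents.*

By (4.2), a regular grid of $N$ points has gap $O(N^{-2/p})$ on $\mathcal I$. The KGCP policy therefore has an asymptotically larger gap than grid search whenever $\nu>1+p/2$.

To confirm that the extra index is responsible, we record a crude bound for EI. It is a benchmark of the type found in [3], and we claim neither novelty nor sharpness for it.

**Proposition 6.1.** *Under Assumptions 3.1 and 3.2 with EI in place of the KGCP, almost surely on $\mathcal I$ we have $g_N\le\exp(-cN^{1/(2p+1)})$ for large $N$.*

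*Proof:* Keep the notation $\eta_i=\max K_i$, and let $E_i$ be the maximal expected improvement. By Lemmas 4.1 and 4.2,
$$\eta_i\le E_i\le y_{i+1}-y_i+C\sigma_i\sqrt{\Lambda(\sigma_i)}\to0.\tag{6.1}$$
Thus the convergence statements and local geometry of Section 4.2, together with (4.5) and Proposition 4.4, remain valid. If $\eta_i\le g_i/\Lambda(r_i)^2$, there are ties on opposite sides of $x^*$ at distance at least $cr_i$. Uniform concavity then gives $E_i\ge\mu_i(x^*)-y_i\ge cg_i$. In all cases, $E_i\ge g_i/\Lambda(r_i)^2$ for large $i$.

Consider the steps in $[n,T(n))$, and write $g=g_n$ and $\Lambda=\Lambda(r_n)$. By (6.1), a step with $\sigma_i\le g/\Lambda^3$ raises the record by at least $cg/\Lambda^2$. There are at most $C\Lambda^2$ such steps.

For any other step, the lower bound on $E_i$ implies $\mu_i(x_i)\ge y_i-C\sigma_i\sqrt\Lambda$. Lemma 4.2 and (4.2) then give $|x_i-x^*|^2\le C\sigma_i\Lambda^3$. By Lemma 4.1, each of the $O(\Lambda)$ dyadic ranges of $\sigma_i$ contains at most $C\Lambda^{3p/2}$ such steps.

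Hence $T(n)-n\le C\Lambda^{2p}$. Summing over successive halvings of the gap gives $N\le C\Lambda(r_N)^{2p+1}$. □

## 7. Conclusion and Future Work

With exact observations, a known Matérn prior of smoothness $\nu>2$, dimension $p\ge2$, and an interior maximizer, the KGCP policy converges polynomially for $\nu<p$ and only logarithmically for $\nu>p$. Dropping the candidate point from the second maximum in (3.4) turns the criterion into EI, whose gap decays faster than any power of $N$.

These results are asymptotic and do not conflict with the good performance reported at small budgets in [5] and [9]. They do not cover observation noise, the squared exponential covariance, estimated parameters, or approximate maximization of the criterion. Within our setting, two quantities remain undetermined: the precise order of the gap at $\nu=p$, and the limit inferior of $\log g_N/\log\log N$ for $\nu>p$.

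## References

[1] J. Bect, F. Bachoc, and D. Ginsbourger, *A supermartingale approach to Gaussian process based sequential design of experiments*, Bernoulli, 25 (2019), pp. 2883–2919.

[2] A. D. Bull, *Convergence rates of efficient global optimization algorithms*, Journal of Machine Learning Research, 12 (2011), pp. 2879–2904.

[3] N. de Freitas, A. J. Smola, and M. Zoghi, *Exponential regret bounds for Gaussian process bandits with deterministic observations*, International Conference on Machine Learning, 2012.

[4] P. Frazier, W. B. Powell, and S. Dayanik, *The knowledge-gradient policy for correlated normal beliefs*, INFORMS Journal on Computing, 21 (2009), pp. 599–613.

[5] J. van der Herten, I. Couckuyt, D. Deschrijver, and T. Dhaene, *Fast calculation of the knowledge gradient for optimization of deterministic engineering simulations*, arXiv:1608.04550, 2016.

[6] S. Iwazaki, *Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits*, Advances in Neural Information Processing Systems, 2025; arXiv:2502.19006.

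[7] D. R. Jones, M. Schonlau, and W. J. Welch, *Efficient global optimization of expensive black-box functions*, Journal of Global Optimization, 13 (1998), pp. 455–492.

[8] Y. Li and S. Gao, *On the finite-time performance of the knowledge gradient algorithm*, arXiv:2206.06847, 2022.

[9] W. Scott, P. Frazier, and W. Powell, *The correlated knowledge gradient for simulation optimization of continuous parameters using Gaussian process regression*, SIAM Journal on Optimization, 21 (2011), pp. 996–1026.

[10] S. Takeno, *Towards regret guarantees for one-step lookahead Bayesian optimization*, arXiv:2606.00956, 2026.

[11] T. Wenzel, G. Santin, and B. Haasdonk, *Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy*, Constructive Approximation, 57 (2023), pp. 45–74.

[12] D. Yarotsky, *Examples of inconsistency in optimization by expected improvement*, Journal of Global Optimization, 56 (2013), pp. 1773–1790.

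## 8. Appendix

All constants in the probability estimates below are deterministic.

### 8.1. Proof of Lemma 4.1

Choose a noninteger $\beta\in(\alpha,\nu)$. Let $D_\beta$ be the dimension of the space of polynomials of degree less than $\beta$, and fix an integer $l$ with $\beta(l-D_\beta)>\alpha l$.

Suppose that $l$ decisions in a ball of radius $h$ have $\sigma_n\ge h^\alpha$. Let $\Sigma$ be the prior covariance matrix at these points. Its determinant is the product of their successive conditional variances. Conditioning on fewer points can only increase a variance, so $\det\Sigma\ge h^{2\alpha l}$.

The matrix $\Sigma$ is also the Gram matrix of the $l$ evaluation functionals on $\mathcal H$. By Taylor's theorem, these lie within $Ch^\beta$ of a subspace of dimension $D_\beta$. All but $D_\beta$ eigenvalues are therefore at most $Ch^{2\beta}$, and the rest are at most $l$. Hence $\det\Sigma\le Ch^{2\beta(l-D_\beta)}$. This is a contradiction for $h\le h_0$, where $h_0\in(0,1)$ is a constant.

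We may assume $\sigma\le1$. Cover $B$ by $C(1+\rho/h)^p$ balls of radius $h=h_0\sigma^{1/\alpha}$. Each contains fewer than $l$ of the decisions being counted. □

### 8.2. Proof of Lemma 4.2

Fix $h=2^{-j}$ and a point $x$ in an $h$-net of $\mathcal X$ with at most $Ch^{-p}$ points. Let $C_1-1$ be the common Lipschitz constant of the $s_n$, and let $\tau$ be the first $n$ with $s_n(x)\le C_1h$.

On $\{\tau<\infty\}$, given $\mathcal F_\tau$, the variable $W=\mu(x)-\mu_\tau(x)$ is centered Gaussian with standard deviation at most $C_1h$. For $n\ge\tau$ we have $\mu_n(x)-\mu_\tau(x)=\mathbb E[W\mid\mathcal F_n]$. Doob's inequality for exponentials of this martingale, together with the Gaussian tail of $W$, gives
$$\mathbb P\Big(\tau<\infty,\ \sup_{n\ge\tau}|\mu(x)-\mu_n(x)|>2C_1ht\Big)\le4\exp(-t^2/2).$$
Take $t=C\sqrt{j+1}$ with $C$ large. These probabilities are summable over all nets, so almost surely only finitely many of the events occur.

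For arbitrary $n$ and $x$ with $s_n(x)>0$, choose a dyadic $h$ with $h/2<s_n(x)\le h$. Compare $x$ with its nearest net point, using the Lipschitz bounds on $s_n$, $\mu$, and $\mu_n$. The finitely many exceptional scales are absorbed into the path-dependent constant, because $\mu-\mu_n$ is uniformly bounded. At sampled points the error is zero. □

### 8.3. Proof of Lemma 4.3

(a) The conditional probability of failure at time $n$ is at most $\sigma_n^p$. By Lemma 4.1, $\sum_n\sigma_n^p$ has a deterministic bound, so the Borel–Cantelli lemma applies.

(b) We first show that if $W$ is a Gaussian vector with largest directional standard deviation $G$, then
$$\mathbb P(|W|\le tb)\le2t\,\mathbb P(|W|\le2b)\qquad(0<b\le G,\ 0<t\le1).\tag{8.1}$$
In principal axes write $W=(W_1,W')$, with independent parts and $W_1\sim\mathcal N(m,G^2)$. The density of $|W_1|$ is proportional to $\exp(-w^2/2G^2)\cosh(wm/G^2)$. On $[0,b]$ the first factor lies between $1/2$ and $1$, and the second is nondecreasing. Hence $\mathbb P(|W_1|\le tb)\le2t\,\mathbb P(|W_1|\le b)$. Multiplying by $\mathbb P(|W'|\le b)$ gives (8.1).

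Now let $h=2^{-j}$, and consider the times with $h<d_n\le2h$. Apply (8.1) conditionally on $\mathcal F_n$, with $W=\nabla\mu(x_n)$ and $b=\min(G_n(x_n),d_n)$. The expected number of failures among these times is at most
$$Cj^{-p-2}\,\mathbb E\,\#\{n:d_n>h,\ |\nabla\mu(x_n)|\le4h\}.\tag{8.2}$$

Partition $\mathcal X$ into cubes of side $h$. The decisions counted in (8.2) are $h$-separated, so each cube contains a bounded number of them. If a cube with center $z$ contains one, then $|\nabla\mu(z)|\le Ch(1+\|\mu\|_{C^2})$. The vector $\nabla\mu(z)$ has a bounded density, and $\mathbb P(\|\mu\|_{C^2}>C\sqrt j)\le h^p$ for large $C$. This event therefore has probability at most $Ch^pj^{p/2}$.

It follows that (8.2) is at most $Cj^{-p/2-2}$, which is summable over $j\ge1$. Only boundedly many times have $d_n>1$, so the total number of failures is almost surely finite. □

### 8.4. Proof of Lemma 5.7

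Fix $\eta\le w$. At a step with $\eta_i\ge\eta$, put
$$X=\mu(x_i)-y_i,\qquad\xi_i=\min(X^+,w),\qquad V_i=\mathbf 1\{|X|\le w\}.$$
At other steps put $\xi_i=V_i=0$. We claim that
$$\mathbb E[\xi_i\mid\mathcal F_i]\ge\lambda\,\mathbb E[V_i\mid\mathcal F_i],\qquad\lambda=c\eta\exp\big(-3\sqrt{\Lambda(\eta)}\big),\tag{8.3}$$
for a constant $c\le1$. Let $z=|\mu_i(x_i)-y_i|/\sigma_i$. By (3.7), $z\le\sqrt{2\Lambda(\eta)}$.

If $\sigma_i\le w$, the log-concavity of $\psi$ gives
$$\mathbb E[\xi_i\mid\mathcal F_i]\ge\sigma_i\big(\psi(z)-\psi(z+1)\big)\ge c\sigma_i\psi(z)\ge c\eta.$$
If $\sigma_i>w$, the conditional density of $X$ varies on $[-w,w]$ by a factor of at most $\exp(2z+1)$. Therefore
$$\mathbb E[\xi_i\mid\mathcal F_i]\ge\frac w2\,\mathbb P(w/2\le X\le w\mid\mathcal F_i)\ge cw\exp(-2z)\,\mathbb E[V_i\mid\mathcal F_i].$$
This proves (8.3).

Let $Y_i=(\lambda V_i/4-\xi_i)/w$. Since $\lambda\le w$ and $\xi_i\le w$,
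$$\exp(Y_i)\le\Big(1+\frac{\lambda V_i}{2w}\Big)\Big(1-\frac{\xi_i}{2w}\Big)\le1+\frac{\lambda V_i-\xi_i}{2w}.$$
By (8.3), the exponentials of the partial sums of the $Y_i$, started at any stopping time, form a supermartingale. It exceeds $\eta^{-p-1}$ with probability at most $\eta^{p+1}$.

It suffices to start at the successive times with $\eta_i\ge\eta$. These are stopping times, and by Lemma 4.1 there are at most $C\eta^{-p}$ of them. There are $O(\Lambda(\eta))$ dyadic choices of $w$. The total failure probability is $O(\eta\Lambda(\eta))$, which is summable over dyadic $\eta\le1$. Almost surely, for small $\eta$ and all $a\le n$, we thus have
$$\frac\lambda4\sum_{a\le i<n}V_i\le\sum_{a\le i<n}\xi_i+(p+1)w\log(1/\eta)\le y_n-y_a+Cw\Lambda(\eta).$$
Dividing by $\lambda/4$ proves the lemma. □
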